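# A CHARACTERIZATION OF PROBABILITY MATCHING VIA MARGINAL RELATIVE ENTROPY REGRET

Claude

*Autonomous unpublished manuscript*

We study inference about one real function of the parameter in a smooth model for independent and identically distributed observations, with any finite number of nuisance parameters. Procedures are compared by their logarithmic scores to order $n^{-1}$. Scores and coverage probabilities are averaged over smooth compactly supported priors. We show that the regret between two priors is the mean square difference of their coverage biases. If the least favorable curves of the problem are complete, then the posterior from a local probability matching prior is admissible among all procedures. The main result is a converse. Consider a first-order efficient method whose coverage bias depends continuously on finitely many local cumulants and derivatives, and which respects reparameterization and grouping of the observations. If there is no complete problem in which it can be uniformly improved, then it has correct coverage to $o(n^{-1/2})$. If it is admissible in all complete problems, then it agrees there with the matching posterior. Among priors given by local formulas with these invariances, only Jeffreys' prior passes the test when there is one parameter, and none passes when there are more.

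**1. Introduction.** Two principles are commonly used to choose a nonsubjective prior when one real parameter $\psi$ is of interest. The first is information-theoretic and leads to the reference priors of Bernardo [3] and Berger and Bernardo [2]. The second asks that posterior quantiles be accurate confidence limits. It leads to the probability matching priors of Welch and Peers [28], Peers [21], Stein [24] and Tibshirani [27]; see [8] for a review. Both principles give Jeffreys' prior in the absence of nuisance parameters, but otherwise they can disagree. Matching is usually presented as a frequentist requirement, which a Bayesian is free to decline.

Sweeting, Datta and Ghosh [26] proposed judging a prior by its predictive relative entropy regret against nondegenerate alternative priors. They proved that Jeffreys' prior is minimax for one parameter and found that it need not be for several. They left open the prediction of a function of the future data, the connection with coverage probability bias, and the construction of a general method for multiparameter models, in which they expected local priors to be useful. We treat these three questions in large samples. The quantity to be predicted is either $\psi$ itself or an efficient estimate of $\psi$ from a future sample comparable in size with the present one.

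Our conclusion is that probability matching can be deduced from the entropy criterion. Say that a procedure incurs *sure loss* if a competitor beats its expected logarithmic score by at least $\{c+o(1)\}/n$ under every smooth compactly supported prior, with the same $c>0$. Call a problem *complete* if its least favorable curves have infinite information length in both directions. In a smooth complete problem the matching posterior is admissible to this order, whatever the number of nuisance parameters (Theorem 5.1). Any other admissible procedure is also free of sure loss, so no single problem can single out matching. A nonsubjective method, however, is a recipe for all problems. We prove that an efficient recipe that is local, continuous and invariant in the sense of Section 6 can avoid sure loss in all complete problems only by having correct coverage to $o(n^{-1/2})$. It can be admissible in all of them only by agreeing there with the matching posterior (Theorem 6.1).

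The closest earlier work concerns differential inequalities for second-order risk. See Brown [5], Levit [18] and Ghosh and Sinha [11] for estimation, and Hartigan [13], Aslan [1] and Komaki [16] for prediction. Our loss function is formally a rank-one degeneration of the one obtained by Komaki [17] for a target whose distribution differs from that of the data. Exact admissibility results, such as those of Li and Komaki [19], treat a whole future observation in a particular family. Müller and Norets [20] and Duanmu, Roy and Smith [9] prove the existence of priors with guaranteed finite-sample coverage. Our requirements on a method are modeled on Hartigan's invariance principles [12], which by themselves leave a whole family of priors. We know of no earlier derivation of matching from admissibility.

Section 2 gives the definitions. In Section 3 we find the limiting regret, and in Section 4 we show how coverage bias can be exploited by betting. Section 5 proves admissibility and gives examples, including one in which the reference prior is inadmissible for its own parameter of interest. Section 6 contains the characterization, and Section 7 some closing remarks.

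**2. Marginal predictive regret and sure loss.** Let $X=(X_1,\ldots,X_n)$ be independent observations from a density $f(x|\theta)>0$ with respect to a measure $\mu$, where $\theta$ lies in a connected open set $\Theta\subset\mathcal R^p$. Let $\psi:\Theta\to\mathcal R$ be the parameter of interest. Smooth will mean infinitely differentiable. The problem $\mathcal P=(f,\psi)$ is *regular* if the model is identifiable, $f$ and $\psi$ are smooth in $\theta$, the information matrix $i(\theta)$ is positive definite, $\nabla\psi$ never vanishes and

$$
\int \sup_{\theta\in K}f(x|\theta)\Big\{1+\sup_{\theta\in K}\sum_{1\le|\nu|\le r}|D^\nu\log f(x|\theta)|\Big\}^r d\mu(x)<\infty \tag{2.1}
$$

for every compact $K\subset\Theta$ and every $r$. All problems below are regular. Lattice distributions are allowed.

Write

$$
V=\nabla\psi^Ti^{-1}\nabla\psi,\qquad v=V^{-1/2}i^{-1}\nabla\psi,\qquad \partial_vg=v\cdot\nabla g.
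$$

The vector field $v$ has unit length in the information metric, and its integral curves are the *least favorable curves*. The problem is *complete* if they are defined for all real time. This holds for every $\psi$ when the information metric is complete, as it is in the normal model. For a smooth density $\pi$, put

$$
b_\pi=\pi^{-1}\operatorname{div}(\pi v)
$$

wherever $\pi>0$. This quantity does not depend on the parameterization, and $b_\pi=0$ is the matching equation of [21, 24]. If $\tau$ is smooth with compact support and $g$ is smooth, then

$$
b_\tau-b_\pi=\partial_v\log(\tau/\pi),\qquad \int g\,b_\tau\,\tau\,d\theta=-\int(\partial_vg)\,\tau\,d\theta. \tag{2.2}
$$

The quantity $Z$ to be predicted is of one of two kinds.

T1. $Z=\psi(\theta)$. In this case we put $m=\infty$.

T2. $Z$ is a function of $m=m_n$ future observations, where $m/n$ has a finite positive limit. It has a Lebesgue density, and the law of $m^{1/2}\{Z-\psi(\theta)\}$ tends to $N(0,V(\theta))$ in total variation, uniformly on compact sets.

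As in [26], let $c_n=2n(n+m)/m$, read as $2n$ under T1. Put $e_n=(2/c_n)^{1/2}$ and $\kappa=\lim n^{1/2}e_n\in(0,1]$.

Let $\Gamma$ be the class of smooth probability densities $\tau$ with compact support in $\Theta$ such that

$$
|D\tau|+|D^2\tau|\le C_\varepsilon\tau^{1-\varepsilon}\qquad\text{for every }\varepsilon\in(0,1). \tag{2.3}
$$

It contains the usual bump functions. The cone $\Gamma^+$ of positive multiples is preserved by addition, by smooth changes of coordinates and by multiplication by smooth positive functions. We write $P^\tau$ and $E^\tau$ when $\theta$ is drawn from $\tau$.

A *procedure* $Q$ specifies, for each $n$, a density $q(z|x)$ with $q(Z|X)>0$ almost surely under each $P^\tau$. It need not be Bayesian. Its *marginal predictive regret*, and the *gain* of another procedure $Q'$ over it, are

$$
d_n(\tau,Q)=E^\tau\log\frac{p^\tau(Z|X)}{q(Z|X)},\qquad G_n(\tau;Q',Q)=c_nE^\tau\log\frac{q'(Z|X)}{q(Z|X)}.
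$$

Here $p^\tau$ is the posterior predictive density under $\tau$, and a gain that does not exist is counted as $-\infty$.

We say that $Q'$ is *as good as* $Q$ if $\liminf G_n\ge0$ for every $\tau\in\Gamma$. It *dominates* $Q$ if, in addition, $\limsup G_n>0$ for some $\tau\in\Gamma$. An undominated procedure is *admissible*. The procedure $Q$ incurs *sure loss* if, for some $Q'$,

$$
\inf_{\tau\in\Gamma}\liminf_{n\to\infty}G_n(\tau;Q',Q)>0.
$$

Thus $Q$ avoids sure loss exactly when it is minimax over $\Gamma$ for the loss measured from $Q$ as base. This is an asymptotic analogue of the coherence of Heath and Sudderth [14], and it is weaker than admissibility.

Two procedures are *equivalent* if, for every $\tau\in\Gamma$,

$$
G_n(\tau;Q',Q)\to0\quad\text{and}\quad c_nE^\tau H^2(q',q)\to0,
$$

where $H^2(q',q)=\int(\sqrt{q'}-\sqrt q)^2dz$. Equivalence preserves admissibility.

We shall use some standard likelihood theory. Call events *negligible* if their probabilities under $\theta$ are $O(n^{-r})$ for every $r$, uniformly on compact sets. Fix $\delta=1/20$. By (2.1) and moment inequalities for sums, outside a negligible event the sample means of the loglikelihood ratios and their derivatives are within $n^{-1/2+\delta/2}$ of their expectations, uniformly on any compact set. Let $\hat\theta$ maximize the likelihood over compact sets that increase to $\Theta$ sufficiently slowly. The classical consistency and Taylor arguments (see, e.g., [15]) then give, outside a negligible event,

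$$
|\hat\theta-\theta|\le n^{-1/2+\delta},\qquad n^{1/2}(\hat\theta-\theta)=n^{-1/2}i^{-1}\nabla\log p(X|\theta)+O(n^{-1/2+\delta}). \tag{2.4}
$$

Put

$$
t=n^{1/2}(\theta-\hat\theta),\qquad w=\frac{Z-\psi(\hat\theta)}{\{V(\hat\theta)(n^{-1}+m^{-1})\}^{1/2}}.
$$

Given $\theta$, the pair $(t,w)$ converges to the centered normal law $\mathcal N_\theta$ with $\operatorname{var}t=i^{-1}$, $\operatorname{var}w=1$ and $\operatorname{cov}(t,w)=\kappa v$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and let $\phi_\alpha=\phi\{\Phi^{-1}(\alpha)\}$. Under $\mathcal N_\theta$,

$$
E(t|w)=\kappa vw,\qquad E[t\,1\{\Phi(w)\le\alpha\}]=-\kappa\phi_\alpha v. \tag{2.5}
$$

For a procedure $Q$, let $U=\int_{-\infty}^Zq(z|X)\,dz$. We call $Q$ *efficient* if $U-\Phi(w)\to0$ in $P^\tau$-probability for every $\tau\in\Gamma$. It has *coverage bias* $B(\theta,\alpha)$, assumed continuous in $\theta$, if

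$$
P^\tau(U\le\alpha)=\alpha+e_n\int B(\theta,\alpha)\tau(\theta)\,d\theta+o(e_n) \tag{2.6}
$$

for all $\tau\in\Gamma$ and $0<\alpha<1$. It is *calibrated* if $B\equiv0$. Relation (2.6) is a very weak expansion in the sense of Woodroofe [29], and it follows from any locally uniform expansion of the coverage probability.

Finally, we attach a procedure $Q^b$ to each smooth function $b$ on $\Theta$, using local priors in the spirit of Sweeting [25]. Near any point there are coordinates in which $v=\partial/\partial s$, and then $\pi=\exp\int b\,ds$ solves $b_\pi=b$. Choose a locally finite Borel partition $(\Theta_j)$ of $\Theta$ and relatively compact open sets $O_j\supset\overline\Theta_j$, such that a smooth positive solution exists near each $\overline O_j$. Let $\pi_j$ be its restriction to $O_j$. Fix also a continuous positive probability density $\pi_*$ on $\Theta$, and set

$$
q^b(z|x)=(1-n^{-2})p^{\pi_j}(z|x)+n^{-2}p^{\pi_*}(z|x)\qquad\text{when }\hat\theta\in\Theta_j. \tag{2.7}
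$$

The second term only protects against an infinite score. We call $Q^0$ the *matching procedure*. It exists even when there is no global matching prior. Section 4 shows that different choices in (2.7) give equivalent procedures, and that an ordinary posterior is equivalent to $Q^{b_\pi}$ under a tail condition.

**3. Asymptotic behavior of the marginal regret.** Because $\tau$ is nondegenerate, the regret and the coverage bias can be found together from first-order theory.

THEOREM 3.1. *For every smooth $b$, the procedure $Q^b$ is efficient and has coverage bias $\phi_\alpha b(\theta)$. For every $\tau\in\Gamma$,*

$$
c_nd_n(\tau,Q^b)\to d(\tau,b):=\int(b_\tau-b)^2\tau\,d\theta. \tag{3.1}
$$

PROOF. We first localize. Let $K$ be the support of $\tau$. Let $K'$ be a compact set containing $K$ and the finitely many $O_j$ for which $\Theta_j$ meets $K$. We compute $t$ in one of finitely many charts that cover $K$ and have $\psi$ as first coordinate. Let $S$ be the ball $|t|\le n^\delta$.

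By (2.3), every positive power of $\tau$ is Lipschitz. Hence $\tau$ changes by a factor $1+o(1)$ within distance $O(n^{-1/2+\delta})$ of any point where $\tau\ge n^{-3}$. Also $P^\tau\{\tau(\theta)<2n^{-3}\}=O(n^{-3})$. Together with the likelihood estimates of Section 2, this gives a set $\mathcal X_n$ of samples, of $P^\tau$-probability $1-O(n^{-3})$, on which $\tau(\hat\theta)\ge n^{-3}$ and

$$
\log\frac{p(x|\theta)}{p(x|\hat\theta)}\le-cn|\theta-\hat\theta|^2\quad(\theta\in K'),\qquad
\log\frac{p(x|\theta)}{p(x|\hat\theta)}=-\tfrac12t^Ti(\hat\theta)t+O(n^{-1/2+3\delta})\quad(\theta\in S).
$$

The following estimates are uniform in $x\in\mathcal X_n$. Let $j$ be the index selected in (2.7). The posteriors under $\tau$ and $\pi_j$ both give $S$ mass $1-O(\exp(-n^\delta))$. Conditioned on $S$, each has the $N(0,i(\hat\theta)^{-1})$ density for $t$, up to a factor $1+O(n^{-1/2+3\delta})$. Here we have used the bound $|D\tau|+|D^2\tau|\le n^\delta\tau$ on $S$, which follows from (2.3).

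Let $\tilde p$ and $\tilde q$ be the densities of $Z$ under these two conditioned posteriors, and let $\tilde E$ denote expectation under the second. For large $n$,

$$
p^\tau\ge(1-n^{-3})\tilde p,\qquad q^b\ge(1-2n^{-2})\tilde q. \tag{3.2}
$$

Put $h=\tau/\pi_j$ and $\eta=\nabla\log h(\hat\theta)$, so that $|\eta|=O(n^\delta)$. On $S$,

$$
h(\theta)/h(\hat\theta)=1+n^{-1/2}\eta\cdot t+O(n^{-1+3\delta}).
$$

Since $\tilde Et=O(n^{-1/2+3\delta})$, we obtain

$$
\frac{\tilde p(Z)}{\tilde q(Z)}=\frac{\tilde E(h|Z)}{\tilde Eh}=1+n^{-1/2}\eta\cdot\tilde E(t|Z)+O(n^{-4/5}). \tag{3.3}
$$

In particular, this ratio tends uniformly to one.

Under $\tilde E$, the law of $(t,w)$ approaches $\mathcal N_{\hat\theta}$ in total variation. Under T1 this is because $w$ is a multiple of the first coordinate of $t$, and under T2 it follows from the assumption on $Z$. All moments of $t$ are bounded, so the convergence persists when both laws are weighted by $t$. Taking ratios of the resulting marginal densities of $w$ shows that

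$$
\tilde E(t|Z)-\kappa v(\hat\theta)w\to0
$$

in probability. The moments of $\tilde E(t|Z)$ are bounded by Jensen's inequality.

Write $\xi=\eta\cdot v(\hat\theta)$, which equals $(b_\tau-b)(\hat\theta)$ by (2.2). Then (3.3) gives

$$
c_n\int\tilde p\log\frac{\tilde p}{\tilde q}\,dz=\frac{c_n}2\,\tilde E\Big(\frac{\tilde p}{\tilde q}-1\Big)^2\{1+o(1)\}=\xi^2+o(1+|\eta|^2). \tag{3.4}
$$

By (3.2), $p^\tau$ and $q^b$ are within $O(n^{-2})$ of $\tilde p$ and $\tilde q$ in total variation. Efficiency follows. Using (2.5), we also have

$$
\begin{aligned}
P^\tau(U\le\alpha|x)-\alpha&=\tilde E[(\tilde p/\tilde q-1)1\{U\le\alpha\}]+O(n^{-2})\\
&=e_n\{-\phi_\alpha\xi+o(1+|\eta|)\}.
\end{aligned}\tag{3.5}
$$

We now average over $x$. On $\mathcal X_n$ we have $|\eta|\le C\tau(\theta)^{-1/4}$ whenever (2.4) holds, and $|\eta|=O(n^\delta)$ always. Hence $|\eta|^21_{\mathcal X_n}$ is uniformly integrable under $P^\tau$. Moreover, $\xi\to(b_\tau-b)(\theta)$ in probability. Since $\int b_\tau\tau\,d\theta=0$, (3.5) gives the stated coverage bias. Likewise, the expectation of (3.4) over $\mathcal X_n$ tends to $d(\tau,b)$.

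It remains to remove the localization from the regret. Let $\Delta=\log(p^\tau/q^b)$. From (3.2) and $\tilde p\le2\tilde q$,

$$
\log(1-n^{-3})\le\int\tilde p\log\frac{p^\tau}{\tilde p}\le0,\qquad
\log(1-2n^{-2})\le\int\tilde p\log\frac{q^b}{\tilde q}\le2\int(q^b-\tilde q)^+\le4n^{-2}.
$$

The event $\{X\in\mathcal X_n,\ \theta\in S\}$ therefore contributes $d(\tau,b)+o(1)$ to $c_nE^\tau\Delta$. Its complement has probability $O(n^{-3})$.

Since $\tau\le C\pi_*$, the second term of (2.7) gives $e^\Delta\le Cn^2p^{\pi_*}(X)/p^\tau(X)$. Thus $E^\tau e^\Delta\le Cn^2$, while $E^\tau e^{-\Delta}\le1$. It follows that $\Delta$ has $L^2$ norm $O(\log n)$. By the Cauchy–Schwarz inequality, the complement contributes $O(n^{-1/2}\log n)$ to $c_nE^\tau\Delta$. $\square$

Combining (3.1) with (2.2), we find that

$$
G_n(\tau;Q^0,Q^b)\to\int L(\theta,b)\tau(\theta)\,d\theta,\qquad L(\theta,b)=b^2+2\,\partial_vb. \tag{3.6}
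$$

We call $L$ the *marginal predictive loss*. It depends on a prior only through its coverage bias, and it is the same for all targets T1 and T2. When $p=1$ it is the predictive loss of [26].

**4. Relationship to coverage probability bias.** We now turn to procedures that need not come from any prior. Following Buehler [6] and Robinson [23], we bet on whether their confidence limits cover, with a stake that depends on the data. Let $g$ be smooth and bounded on $\Theta$, and let

$$
a(u)=\sum_ja_j(\alpha_j-1\{u\le\alpha_j\})
$$

be a finite sum with $0<\alpha_j<1$. Regarding $U$ as a function of $(z,x)$, put

$$
q'=q\{1+e_ng(\hat\theta)a(U)\}. \tag{4.1}
$$

This is a density for large $n$, because $U$ is uniform under $q$.

LEMMA 4.1. *If $Q$ is efficient with coverage bias $B$, then, for every $\tau\in\Gamma$,*

$$
G_n(\tau;Q',Q)\to-\int\Big[2\sum_ja_j\{gB(\cdot,\alpha_j)+\phi_{\alpha_j}\partial_vg\}+g^2\int_0^1a^2\,du\Big]\tau\,d\theta. \tag{4.2}
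$$

PROOF. The function $g\tau$ is a difference of two members of $\Gamma^+$, so (2.6) gives

$$
e_n^{-1}E^\tau[g(\theta)(1\{U\le\alpha\}-\alpha)]\to\int gB(\cdot,\alpha)\tau\,d\theta.
$$

By (2.4), $n^{1/2}\{g(\hat\theta)-g(\theta)\}$ is uniformly integrable and equals $-\nabla g\cdot t+o_p(1)$. Efficiency and (2.5) therefore give

$$
e_n^{-1}E^\tau[\{g(\hat\theta)-g(\theta)\}(1\{U\le\alpha\}-\alpha)]\to\phi_\alpha\int(\partial_vg)\tau\,d\theta.
$$

Also, $U$ is asymptotically uniform and independent of $\theta$. Now use $\log(1+y)=y-y^2/2+O(|y|^3)$ and $c_n=2/e_n^2$. $\square$

The next result says that, once the coverage bias is fixed at $\phi_\alpha b$, nothing can be gained by departing from the Bayesian procedure. It is analogous to the higher-order optimality of the bias-adjusted maximum likelihood estimator [22].

THEOREM 4.1. *Let $Q$ be efficient with coverage bias $\phi_\alpha b(\theta)$, where $b$ is smooth. Then $Q^b$ either dominates $Q$ or is equivalent to it.*

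PROOF. Fix $\tau\in\Gamma$ and $\varepsilon>0$. Since $\sum a_j\phi_{\alpha_j}=\int_0^1a\,\Phi^{-1}du$, identity (2.2) turns the limit in (4.2) into

$$
\int\Big\{2g(b_\tau-b)\int_0^1a\,\Phi^{-1}du-g^2\int_0^1a^2du\Big\}\tau\,d\theta.
$$

This exceeds $d(\tau,b)-\varepsilon$ if $a$ is close enough to $\Phi^{-1}$ in $L^2(0,1)$ and $g$ is close enough to $b_\tau-b$ in $L^2(\tau)$. We have

$$
c_nd_n(\tau,Q)=G_n(\tau;Q',Q)+c_nd_n(\tau,Q'), \tag{4.3}
$$

and the last term is nonnegative. Hence $\liminf c_nd_n(\tau,Q)\ge d(\tau,b)$, and $Q^b$ is as good as $Q$ by Theorem 3.1.

Suppose that $Q^b$ does not dominate $Q$. Then $c_nd_n(\tau,Q)\to d(\tau,b)$ for every $\tau$, so the gain tends to zero. Moreover, (4.3) gives $\limsup c_nd_n(\tau,Q')\le\varepsilon$. The same holds for the density $q''$ obtained by applying (4.1) to $q^b$ with the same $g$ and $a$. Squared Hellinger distance is at most relative entropy, so

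$$
\limsup c_nE^\tau H^2(q',q'')\le4\varepsilon.
$$

Let $U^b$ be the value of $U$ for $Q^b$. In the space $L^2(P^\tau(dx)\,dz)$,

$$
(\sqrt{q'}-\sqrt{q''})-(\sqrt q-\sqrt{q^b})=\tfrac12e_ng(\hat\theta)\{a(U)\sqrt q-a(U^b)\sqrt{q^b}\}+O(e_n^2).
$$

The right-hand side is $o(e_n)$. Indeed, both square roots approach $\sqrt{p^\tau}$, and $a(U)-a(U^b)\to0$ in $P^\tau$-probability by efficiency. Hence $\limsup c_nE^\tau H^2(q,q^b)\le4\varepsilon$, and $\varepsilon$ was arbitrary. $\square$

In particular, all versions of (2.7) with the same $b$ are equivalent, since they have the same limiting regret.

COROLLARY 4.1. *Let $\pi$ be a smooth positive prior whose posterior is almost surely proper for large $n$. Suppose that the support of each $\tau\in\Gamma$ has a relatively compact open neighborhood $O$ for which*

$$
E^\tau\{-\log\pi(O|X)\}=o(n^{-1}). \tag{4.4}
$$

*Then the procedure $p^\pi(z|x)$ is equivalent to $Q^{b_\pi}$.*

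PROOF. Fix $\tau$, and let $p^O$ be the predictive density under $\pi$ restricted to $O$. For this $\tau$, the proof of Theorem 3.1 applies to $p^O$, with the restricted prior in the roles of both $\pi_j$ and $\pi_*$. Now $p^\pi\ge\pi(O|X)p^O$. Hence the normalized regret of $p^\pi$ has upper limit at most $d(\tau,b_\pi)$, and its expected total variation distance from $p^O$ is $o(n^{-1})$. Such an error affects neither efficiency nor the expectation of (3.5). Theorem 4.1 therefore applies, and the bound on the regret excludes domination. $\square$

**5. Admissibility of the matching procedure.** The loss (3.6) involves differentiation along the least favorable curves only. This is why nuisance parameters produce no Stein effect at this order.

THEOREM 5.1. *In a complete problem, with a target of either kind, every procedure that is as good as $Q^0$ is equivalent to $Q^0$. In particular, $Q^0$ is admissible and avoids sure loss.*

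PROOF. We use Blyth's method [4]. Put $\zeta(\tau)=\int b_\tau^2\tau\,d\theta$ for $\tau\in\Gamma^+$. Since $b_\tau\tau$ is linear in $\tau$, the Cauchy–Schwarz inequality shows that $\zeta$ is subadditive. Given $\tau_0\in\Gamma$, we first construct $\tau_k\in\Gamma^+$ with

$$
\tau_k\ge2\tau_0,\qquad\zeta(\tau_k)\to0. \tag{5.1}
$$

Through a point of the support of $\tau_0$, take a small disc $\mathcal D$ in the level set of $\psi$. Map $(s,\lambda)\in\mathcal R\times\mathcal D$ to the point reached from $\lambda$ by following $v$ for time $s$. This map is defined by completeness and is a local diffeomorphism. It is one-to-one because $\psi$ increases strictly along each curve. In these coordinates $v=\partial/\partial s$.

Consider the density $\chi(s/k)\gamma(\lambda)$, where $\chi$ and $\gamma$ are bump functions satisfying (2.3), positive at the chosen point, and $\chi$ decreases in $|s|$. It increases with $k$, and its value of $\zeta$ is

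$$
k^{-1}\int(\chi')^2/\chi\,ds\int\gamma\,d\lambda.
$$

By compactness, a fixed multiple of a finite sum of such densities satisfies (5.1).

Now let $Q$ be as good as $Q^0$, and extend $G_n(\tau)=G_n(\tau;Q,Q^0)$ linearly to $\Gamma^+$. The gain cannot exceed the normalized regret of $Q^0$, so

$$
0\le\liminf G_n(\tau)\le\limsup G_n(\tau)\le\zeta(\tau)\qquad(\tau\in\Gamma^+).
$$

The difference $\tau_k-\tau_0$ lies in $\Gamma^+$, because it is at least $\max(\tau_0,\tau_k/2)$. Therefore

$$
\limsup G_n(\tau_0)\le\limsup G_n(\tau_k)-\liminf G_n(\tau_k-\tau_0)\le\zeta(\tau_k).
$$

Thus $G_n(\tau_0)\to0$.

Finally, let $R(x)=\int(qq^0)^{1/2}dz$. The procedure $(qq^0)^{1/2}/R$ has gain $\frac12G_n(\tau)+c_nE^\tau(-\log R)$ over $Q^0$, so it too is as good as $Q^0$. By what has just been proved, its gain tends to zero. Since $H^2(q,q^0)\le-2\log R$, the procedures $Q$ and $Q^0$ are equivalent. $\square$

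Replacing $\tau_k$ by a fixed multiple of $e^h\tau_k$ shows in the same way that $Q^b$ is admissible whenever $b=\partial_vh$ with $h$ smooth and bounded.

In a complete problem, $b=0$ is the only minimax choice for the loss (3.6). To see this, put $u=\exp(\frac12\int b\,ds)$ along a least favorable curve, so that $L=4u''/u$. If $L\le0$, then $u$ is positive and concave on the whole line, and hence constant.

The priors in the next two examples satisfy (4.4). With a normal likelihood, $-\log\pi(O|X)$ is exponentially small outside a negligible event and has $L^2$ norm $O(n)$. The conclusions therefore apply to the ordinary posteriors.

EXAMPLE 5.1. Correlation coefficient. Take the bivariate normal model with all five parameters unknown, and let $\psi=\rho$. The target may be $\rho$ or the correlation in a future sample of comparable size. Here

$$
\partial_v=(1-\rho^2)\frac{\partial}{\partial\rho}+\frac\rho2\Big(\sigma_1\frac{\partial}{\partial\sigma_1}+\sigma_2\frac{\partial}{\partial\sigma_2}\Big).
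$$

The prior $(\sigma_1\sigma_2)^{-a}(1-\rho^2)^{-c}$ has $b_\pi=(2c-a-1)\rho$. The choice $a=c=1$ is therefore admissible among all procedures based on the full data. This supports the factor $(1-\rho^2)^{-1}$ suggested in Example 6.4 of [26]. Jeffreys' prior has $a=c=2$, and the prior $\pi_0$ of that example has $a=1$, $c=3/2$. Both give $b_\pi=\rho$ and $L=2-\rho^2>1$, so both incur sure loss.

EXAMPLE 5.2. Lognormal mean. Let $X_i\sim N(\beta,\sigma^2)$ and $\psi=\beta+\sigma^2/2$. The field $v$ does not depend on $\beta$, and its $\sigma$-component is $\sigma^2(4+2\sigma^2)^{-1/2}$. The information for $\sigma$ at fixed $\psi$ is $1+2\sigma^{-2}$, and the information matrix is free of $\psi$. The algorithm of [2], applied with rectangles in $(\psi,\sigma)$, thus gives the reference prior $\pi\propto(1+2\sigma^{-2})^{1/2}$. For this prior,

$$
b_\pi=\frac{\sigma}{(4+2\sigma^2)^{1/2}},\qquad L=\frac{\sigma^2(6+\sigma^2)}{2(2+\sigma^2)^2}>0.
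$$

So the reference posterior for $\psi$ is dominated, under the logarithmic score for $\psi$, by the posterior from the matching prior $\pi/\sigma$.

EXAMPLE 5.3. Bernoulli model. The arc length $s=2\arcsin\sqrt\theta$ has a bounded range, and $b=2\cot s$ gives $L=-4$. This is the beta $(\frac32,\frac32)$ prior of Example 6.1 in [26]. Completeness therefore cannot be omitted from Theorem 5.1.

**6. Local methods and the necessity of matching.** In this section the dimension $p$ is fixed and the target is $Z=\psi(\theta)$. A *method* assigns to every regular problem $\mathcal P$ an efficient procedure having a coverage bias $B_{\mathcal P}$.

Let $J_r(\theta)$, $r\ge3$, be the array consisting of the derivatives $D^\nu\psi(\theta)$ and the joint cumulants, up to order $r$, of the variables $D^\nu\log f(X_1|\theta)$, where $1\le|\nu|\le r$. Call an array *nondegenerate* if its information matrix is positive definite and its gradient of $\psi$ is nonzero. A method is *local* if it satisfies the following conditions.

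L1. For some $r$, $B_{\mathcal P}(\theta,\alpha)=F_\alpha\{J_r(\theta)\}$, where each $F_\alpha$ is a continuous function on the nondegenerate arrays that does not depend on $\mathcal P$.

L2. The coverage bias is unaffected by smooth reparameterization of $\Theta$, and by smooth transformations of $\psi$ with positive derivative.

L3. If blocks of $k$ observations are regarded as single observations, then the coverage bias is multiplied by $k^{-1/2}$.

Condition L3 says that grouping the same data leaves the coverage error unchanged. The usual expansions for Jeffreys' posterior and for the signed likelihood root have the form L1–L3. The matching procedure is also a local method, with $F_\alpha=0$. We do not assume that a method is Bayesian, or that $F_\alpha$ has any particular algebraic form.

THEOREM 6.1.

(a) *A local method that avoids sure loss in every complete problem is calibrated in every regular problem.*

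(b) *A local method is admissible in every complete problem if and only if it is equivalent to the matching procedure in every complete problem.*

The idea is to cut out a piece of a given problem and splice it into a periodic one, where any net bias can be exploited indefinitely. We carry this out in three lemmas. In each of them the method is local and avoids sure loss in all complete problems. We fix $\alpha$ and write $\beta=B(\cdot,\alpha)/\phi_\alpha$ and $F=F_\alpha/\phi_\alpha$. The symbol $\mathcal D$ denotes a ball about $0$ in $\mathcal R^{p-1}$, and all references to $\lambda$ are to be omitted when $p=1$.

LEMMA 6.1. *Consider a regular problem with $\theta=(s,\lambda)\in\mathcal R\times\mathcal D$, $\psi=s$ and $i_{s\lambda}=0$. If $i_{ss}$ and $\beta$ have period $T$ in $s$, then*

$$
\int_0^T\beta(s,0)\,i_{ss}(s,0)^{1/2}\,ds=0.
$$

PROOF. Here $\partial_v=i_{ss}^{-1/2}\partial/\partial s$, so the problem is complete. It remains complete when $\mathcal D$ is shrunk, and by L1 shrinking does not alter $\beta$.

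Suppose that the integral is not zero. For $\lambda$ near $0$, the linear equation $\partial_vg+\beta g=-1$ has periodic coefficients, and its multiplier $\exp(-\int_0^T\beta i_{ss}^{1/2}ds)$ differs from one. It therefore has a unique periodic solution, with $g$ and $\partial g/\partial s$ jointly continuous. After shrinking $\mathcal D$ and mollifying, we have a smooth bounded $g$ with $\partial_vg+\beta g\le-\frac12$ everywhere.

Apply Lemma 4.1 with $a(u)=\varepsilon(\alpha-1\{u\le\alpha\})$. For every $\tau\in\Gamma$, the limiting gain is at least $\varepsilon\phi_\alpha-\varepsilon^2\sup g^2$. This is positive for small $\varepsilon>0$, so the method incurs sure loss, a contradiction. $\square$

The nuisance information will in general differ at the two ends of the piece that we cut out. The following problems serve to return it to its initial value. For a symmetric matrix $A$ of order $p-1$ with $\operatorname{tr}A^2<2$, let $\mathcal H_A$ have $(s,\lambda)\in\mathcal R^p$ and $\psi=s$. One observation consists of the independent components

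$$
Y_0\sim N(cs,1),\qquad Y\sim N(\lambda,e^{-sA}),\qquad c=(1-\tfrac12\operatorname{tr}A^2)^{1/2}.
$$

This problem is regular, with information matrix $\operatorname{diag}(1,e^{sA})$.

LEMMA 6.2. *In $\mathcal H_A$, $\beta\equiv0$.*

PROOF. The maps $(s,\lambda)\mapsto(s+s_0,e^{-s_0A/2}\lambda+\lambda_0)$ act transitively and are induced by affine transformations of the observation. Reparameterizing by one of them therefore leaves the array $J_r$ unchanged. By L1 and L2, $\beta$ is constant. Lemma 6.1 shows that the constant is zero. $\square$

Near any point $\theta_0$ of a regular problem, we can choose orthogonal coordinates $(s,\lambda)$ with $\theta_0=(0,0)$, as in [7]. Take $\lambda$ constant along the least favorable curves. Take $s$ to be the increasing function of $\psi$ that equals arc length on the curve $\lambda=0$. Then $i_{s\lambda}=0$ and $i_{ss}(s,0)=1$. By L1 and L2 we may restrict the problem to this neighborhood and take $\psi=s$.

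LEMMA 6.3. *There is a constant $C$, depending only on the method and on $\alpha$, such that in every regular problem with these coordinates,*

$$
\int_0^\ell\beta(s,0)\,ds=C
$$

*for all sufficiently small $\ell>0$.*

PROOF. Call the problem $\mathcal P$, and suppose that it is defined on a neighborhood of $[0,\ell]\times\overline{\mathcal D}$. Put $\Lambda(s)=i_{\lambda\lambda}(s,0)$. After a linear change of $\lambda$, we may assume that $\Lambda(\ell)=I$. Choose $\ell'>0$ so large that $A=(\log\Lambda(0))/\ell'$ has $\operatorname{tr}A^2<2$, and write $\mathcal H=\mathcal H_A$. As $s$ runs from $0$ to $\ell'$, the nuisance information of $\mathcal H$ runs from $\Lambda(\ell)$ to $\Lambda(0)$.

*Grouping.* Let $\mathcal P_k$ be the problem, with $\psi=s$, in which one observation at $\theta$ consists of $k^2$ independent observations from $\mathcal P$ at $\theta/k$. Define $\mathcal H_k$ likewise. The information of $\mathcal P_k$ is $i(\theta/k)$, and L2 and L3 give

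$$
\beta_{\mathcal P_k}(\theta)=k^{-1}\beta_{\mathcal P}(\theta/k),\qquad\beta_{\mathcal H_k}=0. \tag{6.1}
$$

A joint cumulant of loglikelihood derivatives that involves $j$ differentiations in all is multiplied by $k^{2-j}$. Hence, when $\theta/k$ stays in a compact set, the array of $\mathcal P_k$ is within $O(k^{-1})$ of that of a normal location model with the same information. The same holds for $\mathcal H_k$.

*Splicing.* Let $k$ be large and put $T=k(\ell+\ell')$. Choose smooth $T$-periodic functions $s_1$ and $s_2$ with

$$
s_1(s)=s\ \text{ on }[-2,k\ell+2],\qquad s_2(s)=s-k\ell\ \text{ on }[k\ell-2,T+2],
$$

and with the values of $s_1$ in the domain of $\mathcal P_k$. Let branch 1 be $\mathcal P_k$ at $(s_1(s),\lambda)$, and let branch 2 be $\mathcal H_k$ at $(s_2(s),\lambda)$. In both branches $s$ and $\lambda$ are orthogonal.

Let $\omega(s)=[1+\exp\{-s/(1-s^2)\}]^{-1}$, which rises smoothly from $0$ to $1$ on $[-1,1]$. Define a smooth $T$-periodic function by

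$$
\omega_1(s)=\begin{cases}\omega(s),&-1\le s\le1,\\ 1,&1\le s\le k\ell-1,\\ 1-\omega(s-k\ell),&k\ell-1\le s\le k\ell+1,\\ 0,&k\ell+1\le s\le T-1,\end{cases}
$$

and put $\omega_2=1-\omega_1$.

For $0<\varepsilon<\frac12$, define a problem on $\mathcal R\times\mathcal D$, with $\psi=s$, as follows. We observe a label $j\in\{1,2\}$, drawn with probability $\omega_{j\varepsilon}=\varepsilon+(1-2\varepsilon)\omega_j(s)$, and then an observation from branch $j$. We also observe an independent $N(\varepsilon\theta,I_p)$ vector. The last component ensures identifiability and positive definite information, and (2.1) is inherited from the branches. The problem is therefore regular. It has $i_{s\lambda}=0$, and its array $J^{k,\varepsilon}$ is $T$-periodic. By L1 and Lemma 6.1, on $\lambda=0$,

$$
\int_0^TF(J^{k,\varepsilon})\,i_{ss}^{1/2}\,ds=0. \tag{6.2}
$$

*The limit $\varepsilon\to0$.* The normal component adds $O(\varepsilon^2)$ to the cumulants. Apart from it, each joint moment of loglikelihood derivatives is a finite sum of moments within a branch $j$, multiplied by coefficients of the form

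$$
\omega_{j\varepsilon}\prod_l\big(\omega_{j\varepsilon}^{(n_l)}/\omega_{j\varepsilon}\big),\qquad n_l\ge1,
$$

where the product may be empty. Every derivative of $\omega_j$ is $O(\omega_j^{1-\gamma})$ for each $\gamma\in(0,1)$. Each coefficient is therefore $O(\omega_{j\varepsilon}^{1/2})$, uniformly in $\varepsilon$. It follows that the coefficients converge uniformly as $\varepsilon\to0$, to limits that vanish where $\omega_j=0$.

Thus $J^{k,\varepsilon}$ converges uniformly on $\lambda=0$ to a continuous nondegenerate array $J^k$. This is the array of $\mathcal P_k$ where $\omega_1=1$ and that of $\mathcal H_k$ where $\omega_2=1$. From (6.1), (6.2) and the continuity of $F$,

$$
\int_{1/k}^{\ell-1/k}\beta_{\mathcal P}(s,0)\,ds+C_1^k+C_2^k=0, \tag{6.3}
$$

where $C_1^k$ and $C_2^k$ are the integrals of $F(J^k)i_{ss}^{1/2}$ over the junctions $[-1,1]$ and $[k\ell-1,k\ell+1]$.

*The limit $k\to\infty$.* On the first junction, the arrays of both branches converge uniformly to that of the normal location model with information $\operatorname{diag}(1,\Lambda(0))$. On the second junction the same holds with $\operatorname{diag}(1,I)$. The coefficients above, as functions of position within a junction, do not depend on $k$. Hence $C_1^k$ and $C_2^k$ converge, and their limits can depend on $\mathcal P$ and $\ell$ only through $\Lambda(0)$.

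By L2, $F$ is invariant under linear changes of $\lambda$ on the arrays of regular problems. By continuity, it is also invariant on their nondegenerate limits. We may therefore replace $\Lambda(0)$ by $I$, so the two limits depend only on $F$ and the fixed function $\omega$. Letting $k\to\infty$ in (6.3) proves the lemma. $\square$

PROOF OF THEOREM 6.1. (a) The integral in Lemma 6.3 does not depend on $\ell$, and its integrand is continuous. Hence $\beta(\theta_0)=0$. The problem, the point $\theta_0$ and the level $\alpha$ were arbitrary.

(b) Suppose that the method is admissible in every complete problem. It then avoids sure loss, and is calibrated by (a). By Theorem 4.1, in each problem $Q^0$ either dominates it or is equivalent to it. In a complete problem the first alternative is excluded. The converse follows from Theorem 5.1. $\square$

Neither L2 nor L3 can be dropped. For a smooth bounded $h$, the procedure $Q^{\partial_vh}$ is admissible in complete problems by the remark after Theorem 5.1, but it is not in general calibrated. The choice $h=\arctan E^\theta\{(\partial_v\log f)^3\}$ gives a method satisfying L1 and L2. For $p\ge2$, the choice $h=i_{12}(i_{11}i_{22})^{-1/2}$ gives one satisfying L1 and L3.

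We can now decide whether some formula of Jeffreys' type could do the job. A *prior formula* assigns to every regular problem a smooth positive prior $\pi$, up to a constant factor, such that $\nabla\log\pi(\theta)$ is a continuous function of $J_r(\theta)$ as in L1. We require the measure $\pi$ to be unaffected by the transformations in L2 and by grouping. It may depend on $\psi$. The procedures $Q^{b_\pi}$ then form a local method, because $b_\pi=\partial_v\log\pi+\operatorname{div}v$, the last term is a continuous function of $J_3$, and grouping multiplies $v$ by $k^{-1/2}$.

COROLLARY 6.1. *If $p=1$, Jeffreys' prior is the only prior formula whose method avoids sure loss in every complete problem. If $p\ge2$, there is no such formula.*

PROOF. By Theorems 3.1, 5.1 and 6.1, a formula has this property exactly when $b_\pi=0$ in every regular problem. For $p=1$ this equation says that $\pi\propto i^{1/2}$.

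Let $p\ge2$ and take the model $N(\theta,I_p)$. If $\psi=\theta^1$, the array is constant, so $\nabla\log\pi$ is a constant vector $u$. The grouped and rescaled problem $\mathcal P_k$ has the same array and has prior $\pi(\theta/k)$. Hence $u=u/k$, and $u=0$.

Now take $\psi=\theta^1+\varepsilon\chi(\theta^1)\chi(\theta^2)$, where $\chi\ge0$ is a bump function on $[-1,1]$ and $\varepsilon>0$ is small enough that $\partial\psi/\partial\theta^1>0$. Outside the set $\{|\theta^1|\le1,\ |\theta^2|\le1\}$ the array is as before. The complement of this set is connected, so $\pi$ is constant there.

Suppose that $\operatorname{div}(\pi v)=0$. By the divergence theorem, the least favorable curves carry the hyperplane $\theta^1=-2$ to the hyperplane $\theta^1=2$ by a map that preserves Lebesgue measure. This map changes only $\theta^2$, through an increasing function that is the identity outside $[-1,1]$. It must therefore be the identity. But along the curves

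$$
\frac{d\theta^2}{d\theta^1}=\frac{\varepsilon\chi(\theta^1)\chi'(\theta^2)}{\partial\psi/\partial\theta^1},
$$

so $\theta^2$ has a strictly positive net increase on any curve that starts where $\chi'(\theta^2)>0$. This is a contradiction. $\square$

**7. Discussion.** For a real parameter of interest, the criterion of [26] selects a single general method among those satisfying L1–L3, and that method is probability matching. Corollary 6.1 explains the role that its authors foresaw for local priors. The optimal posterior can be computed from the model near $\hat\theta$, but when there are nuisance parameters no local formula for a single prior yields it in every problem.

The results have three limits. First, they concern terms of order $n^{-1}$ in the score, averaged over priors in $\Gamma$, and do not assert admissibility at a fixed sample size. Second, Theorem 6.1 is a statement about methods. A method that is miscalibrated in one problem incurs sure loss in some complete problem, which need not be the same one, although in Example 5.1 it is. Third, $\psi$ must be real. For vector parameters even right Haar priors can be asymptotically dominated [16], and invariance can conflict with coherence [10].

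For a vector parameter of interest, the field $v$ would be replaced by the subspaces orthogonal to the level sets of $\psi$. These need not be tangent to any family of surfaces, and it would be of interest to know how this affects admissibility. It would also be useful to extend Theorem 6.1 to infinite-dimensional nuisance parameters, where it would bear on the nonparametric bootstrap.
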